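\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\LARGE The Value of Multihop Signaling in a Multistage\\ Witsenhausen Problem with Cheap Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Ba\c{s}ar recently extended Witsenhausen's counterexample to $N$ stages and computed its value over linear signaling policies. We determine the order of the unrestricted value $J^*$ when control is cheap. We assume unit noise variances, an initial variance $\sigma^2$, a common effort weight $k^2\le1/9$, no intermediate state penalties, and a horizon $N\le k^{-2+\eps}$. With $L=\log(1/k)$ and $d=\min\{\sigma,\sqrt L\}$, we prove that
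\[
 J^*\asymp k^2d\,\min\Bigl\{d,\ \sqrt{L/N}+\frac{\log L}{\sqrt{\log(NL)}}\Bigr\}
\]
whenever $\log N$ or $\sigma^2$ is at most $L^{1-\eps}$, with constants depending only on $\eps$. In the remaining case the formula holds within a further factor $\log L$. On the matching locus $k\sigma=1$, the value falls as $k^2L/\sqrt N$ until $N\approx L/\log L$. It then nearly stalls, and stays above a constant multiple of $k^2$ for all $N\le k^{-2+\eps}$. The exponent $2$ cannot be raised. The upper bound is attained by an explicit policy that detects and repairs its own errors, using the state as its only memory.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Witsenhausen's counterexample \cite{Wit68}, a controller that sees the state pays to move it to a position that a noisy successor can identify. When effort is cheap and the initial variance is large, quantization does this far better than any linear policy \cite{MS99}. Grover, Park and Sahai \cite{GPS13} proved that the better of a quantizer and a linear policy is always within a constant factor of the two-stage optimum.

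Zhu and Ba\c{s}ar \cite{ZB26} placed further controllers between these two. Each sees one noisy measurement of the current state, knows nothing of earlier measurements, and pays for its action. They solved the resulting problem over linear signaling policies. They left open whether nonlinear policies do better beyond two stages and how close to optimal such policies can be shown to be; their lower bound is zero when only the terminal state is penalized. The underlying question is how much the intermediate controllers are worth.

Earlier results do not answer it. Lu and Li \cite{LL26} found the exact region of linear optimality, but for two stages only. The constant-factor results of Park and Sahai \cite{PS13} concern an infinite-horizon problem with two controllers that remember their own observations. Polyanskiy and Wu \cite{PW16} found the sharp rate of information loss in the memoryless problem of Lipsa and Martins \cite{LM11}. There each relay replaces the signal, whereas here it adds to a state that persists at no cost, so that information need not dissipate. One can apply \cite{GPS13} after letting the noisy controllers share their observations, but the resulting bound turns out to be loose by a factor that grows polynomially in $N$.

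We obtain upper and lower bounds for equal weights $k^2\le1/9$, equal noise variances and horizons $N\le k^{-2+\eps}$. They agree within a constant unless both $\log N$ and the initial variance exceed $(\log(1/k))^{1-\eps}$, and then they agree within a factor of order $\log\log(1/k)$ (Theorem~\ref{thm:main}). The mechanism is as follows. Dividing a displacement $d$ equally among $N$ controllers would reduce its effort from $d^2$ to $d^2/N$. But a noisy controller sometimes takes a step by mistake, and its successors must discover the mistake. They can do so reliably and cheaply only if the step exceeds a certain length $\delta$. The displacement therefore costs $d\delta$, and most of the work lies in determining $\delta$.

Section~\ref{sec:model} gives the model and its shared-memory counterpart. Sections~\ref{sec:upper} and~\ref{sec:lower} develop the two bounds. Section~\ref{sec:value} combines them and compares the result with linear signaling, and Section~\ref{sec:concl} lists what remains open.

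\section{The Multistage Problem and Its Shared-Memory Counterpart}
\label{sec:model}

We use the model of \cite{ZB26} under its terminal-cost normalization, with identical stages. A common noise variance $R$ can be scaled to one, which divides the initial variance and all costs by $R$.

\begin{assumption}\label{ass:prim}
The horizon is $N\ge2$ and the effort parameter satisfies $0<k\le1/3$. The variables $X_0\sim\Normal(0,\sigma^2)$, with $\sigma>0$, and $V_1,\ldots,V_{N-1}\sim\Normal(0,1)$ are independent.
\end{assumption}

\begin{definition}[Multistage problem]\label{def:model}
A policy is a tuple $\gamma=(\gamma_1,\ldots,\gamma_N)$ of Borel functions with square-integrable actions
\[
 U_1=\gamma_1(X_0),\qquad U_i=\gamma_i(Y_i),\quad Y_i=X_{i-1}+V_{i-1}\quad(2\le i\le N),
\]
where $X_i=X_{i-1}+U_i$. Its cost and the team value are
\[
 J(\gamma)=\E\Bigl[k^2\sum_{i=1}^{N-1}U_i^2+X_N^2\Bigr],\qquad
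 J^*=J^*(N,k,\sigma)=\inf_\gamma J(\gamma).
\]
We write $J_L^*$ for the infimum over policies in which $\gamma_1,\ldots,\gamma_{N-1}$ are linear.
\end{definition}

By \emph{effort} we mean a sum of squared nonterminal actions, without the weight $k^2$. Logarithms are natural, $Q$ is the standard Gaussian tail function, and $\asymp$ denotes equality up to positive constant factors. We often use $2Q(y)\le e^{-y^2/2}$ for $y\ge0$. Put
\begin{equation}\label{eq:params}
\begin{gathered}
 L=\log\frac1k,\qquad d=\min\{\sigma,\sqrt L\},\qquad
 \delta_1=\sqrt{\frac LN},\qquad \delta_2=\frac{\log L}{\sqrt{\log(NL)}},\\
 \delta=\delta_1+\delta_2,\qquad \Psi=d\min\{d,\delta\}.
\end{gathered}
\end{equation}
For $N\le k^{-2}$ we have $\log(NL)\le3L$, and so
\begin{equation}\label{eq:deltarange}
 \frac{\log L}{\sqrt{3L}}\le\delta\le2\sqrt L .
\end{equation}

To measure the effect of forgetting, let $J^{\mathrm{sh}}$ be the value when each controller $i\ge2$ may use all of $Y_2,\ldots,Y_i$, but still not $X_0$.

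\begin{proposition}\label{prop:shared}
Under Assumption~\ref{ass:prim}, $J^*\ge J^{\mathrm{sh}}=J^*(2,k,\sigma\sqrt{N-1})/(N-1)$.
\end{proposition}

\begin{IEEEproof}
Sharing enlarges the policy class, which gives the inequality. With sharing, controller $i$ can compute $U_2,\ldots,U_{i-1}$, so its information is generated by $X_1+V_j$, $j<i$. The terminal controller can thus apply the whole sum $U_2+\cdots+U_N$ free of charge, and we may take the intermediate actions to be zero. The mean of the variables $X_1+V_j$ is then a sufficient statistic for $X_1$, with noise variance $1/(N-1)$. Scaling by $\sqrt{N-1}$ gives the identity.
\end{IEEEproof}

\section{A Nonlinear Signaling Policy}
\label{sec:upper}

Controller~1 will quantize finely, and the next controllers will carry the state to a coarse lattice in small steps. This fails with a probability that is small but may be far larger than $k^2$. A second group of controllers therefore inspects the result and sends doubtful states to a reserved region, where a third group measures them accurately. Confirmation followed by a rare, expensive repair is an idea from feedback coding \cite{YI79}. Waiting for extreme observations is a standard device in finite-memory testing \cite{Cov69}.

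For the construction we assume that $L$ exceeds a sufficiently large universal constant and that
\begin{equation}\label{eq:regime}
 N\le k^{-2},\qquad h:=1000\,\delta\le d .
\end{equation}
Then $h\le\sqrt L$ and $N\ge10^6$. Let $n=\lfloor(N-2)/3\rfloor\ge N/4$, and define $b>0$ by
\begin{equation}\label{eq:b}
 nQ(b)=L^{-33}.
\end{equation}
Noise alone rarely exceeds $b$ in $n$ trials. With an offset $h$ it almost always does.

\begin{lemma}\label{lem:dead}
Under these assumptions, $(1-Q(b-h))^n\le k^8$.
\end{lemma}

\begin{IEEEproof}
If $N\le L^2$, then $b^2\le2\log(nL^{33})\le70\log L\le210\,\delta_2^2$, so $h-b\ge1000\,\delta_1$. Hence $1-Q(b-h)=Q(h-b)\le e^{-32L/N}$, and $n\ge N/4$ gives the claim.

If $N>L^2$, define $b'<b$ by $nQ(b')=8L$. Since $Q(b')\le32/\sqrt N$ and $\log(NL)\le\frac32\log N$, we have $b'\ge\frac12\sqrt{\log(NL)}$ for large $L$. The inequality $Q(b'+y)\le e^{-b'y}Q(b')$, valid for $y\ge0$, gives $b-b'\le\log(8L^{34})/b'\le70\,\delta_2\le h$. Thus $nQ(b-h)\ge8L$.
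\end{IEEEproof}

Let $B=5\sqrt L$, so that $b\le B$. Choose a multiple $\Delta$ of $h$ in $(4B,5B]$ and a multiple $T$ of $\Delta$ in $[L^{16},2L^{16}]$. Set $q=\Delta/h$ and $n'=\lceil128L/h^2\rceil$. From $h\ge1000\sqrt{L/N}$ and \eqref{eq:deltarange},
\begin{equation}\label{eq:qn}
 q\le\min\Bigl\{n,\frac{L}{20\log L}\Bigr\},\qquad n'\le\min\{n,L^2\}.
\end{equation}
Call the points of $\Delta\Z$ \emph{sites} and the odd multiples of $T$ \emph{stations}. Let $s(y)$, $z(y)$ and $[y]$ be the site, station and integer nearest to $y$, with a fixed rule for ties. An observation $y$ is an \emph{alarm} if $|y-s(y)|>b$. Finally, write
\[
 y=z(y)+10\Delta\,j(y)+e(y),\qquad j(y)\in\Z,\quad |e(y)|\le5\Delta .
\]

\begin{definition}[Inspection and repair policy]\label{def:policy}
Controller~1 sets $X_1=h[X_0/h]$. The others act as follows on their observation $y$, and every action not specified is zero.
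\begin{enumerate}
\item \emph{Transport.} Each of the next $n$ controllers applies $-h\sgn(y)$ if $y$ is an alarm.
\item \emph{Inspection.} Each of the next $n$ controllers applies $z(y)-s(y)$ if $|y-z(y)|>2\Delta$ and, in addition, either $y$ is an alarm or $|y-z(y)|\le L^5$.
\item \emph{Recording.} Each of the next $n'$ controllers applies $10\Delta[4e(y)/h]$ if $|y-z(y)|\le L^5/2$.
\item \emph{Decoding.} Controller~$N$ forms the estimate $z(y)+10\Delta j(y)+h[j(y)/(4n')]$ if $|y-z(y)|\le L^5/2$, and $s(y)$ otherwise. It projects the estimate onto $[y-B,y+B]$ and subtracts the result from the state.
\end{enumerate}
\end{definition}

During recording, the coarse position of the state stores a running sum of measurements of its fine position.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that $J^*\le Ck^2\Psi$ whenever Assumption~\ref{ass:prim} holds and $N\le k^{-2}$.
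\end{theorem}

\begin{IEEEproof}
The policy $U_1=-X_0$ costs $k^2\sigma^2$. Quantizing to $8\sqrt L\,\Z$, leaving the intermediate controllers idle and decoding to the nearest lattice point, as in \cite{MS99,GPS13}, costs at most $16k^2L+4\E[V_1^2;|V_1|\ge4\sqrt L]=O(k^2L)$. Hence $J^*=O(k^2d^2)$. This suffices if $d\le1000\,\delta$. It also suffices for bounded $L$, since $d\le\sqrt N\delta\le e^L\delta$. We may therefore assume \eqref{eq:regime} with $L$ large. We show that Definition~\ref{def:policy} costs $O(k^2hd)$, noting that $hd\ge h^2\ge1/L$.

All of $X_1,\ldots,X_{N-1}$ lie in $h\Z$. Let $\Omega$ be the event that $|V_i|\le B$ for every $i$, so that $\Pr(\Omega^c)\le k^{10}$. Let $\varsigma_i$ be the sign of $X_i-s(X_i)$, taken to be $1$ at a site, and say that a \emph{hit} occurs when $\varsigma_iV_i>b-h$. Each $V_i$ is symmetric and independent of the past, so hits are independent and have probability $Q(b-h)$. If $X_i$ is not a site and $|V_i|\le B$, a hit produces an alarm, because
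\[
 b<\varsigma_i\bigl(Y_{i+1}-s(X_i)\bigr)\le\Delta/2+B<\Delta-b .
\]

\emph{Effort of quantization and transport.} Controller~1 uses effort at most $h^2/4$. Let $\pi(x)\in[0,\Delta)$ be the remainder of $|x|$ modulo $\Delta$. Consider a transport step with $|V_i|\le b$ that raises an alarm. Then $X_i$ is not a site. Also $|Y_{i+1}|>b$, since $0$ is a site, and so $Y_{i+1}$ has the sign of $X_i$. The move therefore lowers $\pi$ by $h$. A step with $|V_i|>b$ raises $\pi$ by at most $\Delta-h$. It follows that $h$ times the number of moves is at most $\pi(X_1)$ plus $\Delta$ times the number of transport steps with $|V_i|>b$. By \eqref{eq:b}, the expected transport effort is at most
\[
 h\bigl(\min\{\sigma+h,\Delta\}+2\Delta L^{-33}\bigr)=O(hd).
\]

\emph{Terminal error.} Work on $\Omega$. A nonzero inspection action leaves the state within $B+\Delta/2\le\Delta$ of a station, after which no inspector moves it again. If no inspector moves it, the first inspection observation is either within $2\Delta$ of a station or farther than $L^5$ from all stations. Inspection thus ends in one of two cases.

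In the first case the state is farther than $L^5-B$ from all stations and raised no alarm during inspection. The recording controllers leave it in place. If a hit occurred during inspection, the state is a site, and it is decoded exactly.

In the second case the state is $z+\xi$, with $z$ a station, $\xi\in h\Z$ and $|\xi|\le3\Delta$. A recording action has size $O(\Delta q)\le L^2$, so these actions total at most $L^4$. By induction, each subsequent state has the form $z+10\Delta j+\xi$, and its observation satisfies $|y-z|\le L^5/2$, $j(y)=j$ and $e(y)=\xi+V_i$. If $\bar V$ is the mean of the $n'$ recording noises, the final value of $j$ satisfies
\[
 \Bigl|\frac{j}{4n'}-\frac\xi h\Bigr|\le\frac{|\bar V|}{h}+\frac18 .
\]
Decoding is exact unless $|\bar V|\ge3h/8$, which has probability at most $e^{-9n'h^2/128}\le k^9$.

Together with Lemma~\ref{lem:dead}, this gives $\Pr(X_N\ne0)\le3k^8$. The projection ensures $|X_N|\le B+|V_{N-1}|$ on every outcome. By Cauchy--Schwarz, $\E X_N^2=O(Lk^4)=O(k^2/L)$.

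\emph{Effort of inspection and recording.} Each of these actions is $O(L^{16})$, so $\Omega^c$ contributes $O(NL^{32}k^{10})=O(1/L)$. On $\Omega$ at most one inspector acts and recording uses effort at most $L^6$, for a total of $O(L^{32})$.

Choose $q$ disjoint blocks of $\lfloor n/q\rfloor$ transport steps. Let $\Omega'$ be the event that each block contains a hit and that all $2n$ transport and inspection noises have modulus at most $b$. By \eqref{eq:b}, \eqref{eq:qn} and Lemma~\ref{lem:dead}, $\Omega'$ fails with probability at most $4L^{-33}+qe^{-4L/q}\le5L^{-33}$. Hence $\Omega\setminus\Omega'$ contributes $O(1/L)$.

On $\Omega\cap\Omega'$, transport ends at a site within $\Delta+h$ of $X_0$, and inspection raises no alarm. The effort of the last two groups is then zero unless $X_0$ is within $2L^5$ of a station, in which case it is $O(L^{10})$. That event has probability at most $8L^5/T\le8L^{-11}$. Indeed, for a station $z>0$, the density of $X_0$ on $[z-2L^5,z+2L^5]$ is at most its minimum on $[z-T,z-T/2]$, the latter intervals are disjoint, and negative stations are symmetric. This contribution is also $O(1/L)$.
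\end{IEEEproof}

\section{A Lower Bound for Arbitrary Policies}
\label{sec:lower}

We now show that every good policy must work with steps of a minimum size. Throughout this section, fix $\eps\in(0,1)$, a horizon $N\le k^{-2+\eps}$, a policy $\gamma$, and an effort level $M\in(0,d^2]$. We take $L$ larger than a constant depending only on $\eps$. Terms $o(1)$ vanish as $k\to0$, uniformly in $N$, $\sigma$, $\gamma$ and $M$. Put
\[
 \rho=k^{1-\eps/2},\qquad \theta=k^{2-\eps/4},\qquad t=5\sqrt{\log(NL)} .
\]
Then $N\rho^2\le1$ and $t\le9\sqrt L$.

The states form a Markov chain. For $1\le i\le N-1$, let $\E_{i,x}$ denote expectation for the chain started at $X_i=x$, and define
\[
 W_i(x)=\E_{i,x}X_N^2,\qquad m_i(x)=\E_{i,x}X_N,\qquad
 v_i(x)^2=\E_{i,x}\bigl(m_{i+1}(X_{i+1})-m_i(x)\bigr)^2,
\]
the last for $i\le N-2$, with $v_i\ge0$. Where $W_i=\infty$, set $m_i=0$ and $v_i=\infty$. We use the augmented cost-to-go defined by $f_{N-1}=W_{N-1}/(k^2M)$ and
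\begin{equation}\label{eq:f}
 f_i(x)=\E_{i,x}\bigl[U_{i+1}^2/M+f_{i+1}(X_{i+1})\bigr]+L^2v_i(x).
\end{equation}
The term $v_i$ will account for variations of the action that are too small to be corrected later. Note that
\begin{equation}\label{eq:fW}
 f_i(x)\le1\quad\Longrightarrow\quad W_i(x)\le k^2M\le k^2L<\theta .
\end{equation}

\subsection{Isolation of low-cost states}

Part (a) of the first lemma is a form of the Hammersley--Chapman--Robbins inequality \cite{Ham50,CR51}. Part (b) is a change of measure of the kind used for two stages in \cite{GPS13}.

\begin{lemma}\label{lem:two}
Let $1\le i\le N-1$ and $f_i(x)\le1$.
\begin{enumerate}
\item[(a)] If $|\eta|\le\rho$ and $W_i(x+\eta)<\infty$, then $|\eta|\le2|m_i(x+\eta)-m_i(x)|$.
\item[(b)] If $|\eta|\ge\rho$, then $W_i(x+\eta)\ge\frac14\rho^2e^{-(N-i)\eta^2}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Adding $\eta$ to the starting state and subtracting it from every subsequent noise leaves all observations unchanged and adds $\eta$ to $X_N$. Hence
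\[
 \E_{i,x+\eta}\,g(X_N)=\E_{i,x}\bigl[Z\,g(X_N+\eta)\bigr],\qquad
 Z=\prod_{j=i}^{N-1}e^{\eta V_j-\eta^2/2},
\]
for nonnegative or integrable $g$. Here $\E Z=1$ and $\E Z^2=\E Z^{-1}=e^{(N-i)\eta^2}$. In case (a), $N\eta^2\le1$, and Cauchy--Schwarz with \eqref{eq:fW} gives
\[
 |m_i(x+\eta)-m_i(x)-\eta|=\bigl|\E_{i,x}[(Z-1)X_N]\bigr|\le\sqrt{2N\eta^2k^2L}\le|\eta|/2 .
\]
In case (b), $k\sqrt L\le\rho/2$, and so $\rho/2\le\E_{i,x}|X_N+\eta|\le\bigl(W_i(x+\eta)\,\E Z^{-1}\bigr)^{1/2}$.
\end{IEEEproof}

\begin{definition}\label{def:iso}
The policy is \emph{$(\tau,r)$-isolating} if $W_i(x+\eta)\ge\theta$ whenever $1\le i\le N-1$, $f_i(x)\le\tau$ and $\rho<|\eta|\le r$.
\end{definition}

By Lemma~\ref{lem:two}(b), the policy is $(1,r_1)$-isolating for
\begin{equation}\label{eq:r1}
 r_1=\sqrt{\eps L/(2N)}\ge2\rho .
\end{equation}
This accounts for $\delta_1$. To reach $\delta_2$ we use the fact that a controller can pass on information only by varying its action. If low-cost states are $r$ apart, a useful variation has size at least $r$, so the effort level limits how often one occurs. Offsets of size $2r$ are then hard to detect as well.

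The next lemma makes this precise. Its H\"older step resembles the one used to derive dimension-free Harnack inequalities \cite{Wan97} by a change of measure.

\begin{lemma}[Doubling]\label{lem:double}
Suppose the policy is $(\tau,r)$-isolating, with $\tau\le1$ and $r\ge2\rho$, and that
\begin{equation}\label{eq:cond}
 e^{6rt}\le\min\Bigl\{L^{1/3},\ \frac{\eps L}{144\,t^2M}\Bigr\}.
\end{equation}
Then it is $(\tau-L^{-2},2r)$-isolating.
\end{lemma}

\begin{IEEEproof}
Condition \eqref{eq:cond} and $t^2\ge25\log L$ imply $3r\le t$ and $\frac14e^{-9r^2}\ge1/L$. Set
\[
 p=\sqrt L,\qquad \beta=\eps\sqrt L/2,\qquad \zeta=(NL)^{-3},\qquad \phi(g)=ge^{\beta(g-1)}\quad(g\ge0).
\]
The function $\phi$ is increasing and convex, with $\phi(0)=0$, $\phi(1)=1$ and $e^{\beta a}\phi(g)\le\phi(g+a)$ for $a\ge0$. Define $w_i(x)\in[0,\infty]$ by $\phi(w_i(x))^p=LW_i(x)/\rho^2$.

Fix $\eta_0$ with $r\le|\eta_0|\le2r$. We prove by backward induction on $i$ that, for all $x$ and $\eta$,
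\begin{equation}\label{eq:claim}
 w_i(x+\eta)\ge\tau-f_i(x)-\frac2r|\eta-\eta_0|-(N-1-i)\zeta .
\end{equation}
This suffices. Indeed, if $f_i(x)\le\tau-L^{-2}$, then \eqref{eq:claim} gives $w_i(x+\eta_0)\ge L^{-3}$, and therefore
\[
 W_i(x+\eta_0)\ge\rho^2L^{-1-3p}e^{-\beta p}=k^{2-\eps/2}L^{-1-3\sqrt L}\ge\theta .
\]

In proving \eqref{eq:claim} we may assume that the left side is finite and the right side positive. Then $f_i(x)\le1$ and $\rho\le r/2\le|\eta|\le3r$. For $i=N-1$, Lemma~\ref{lem:two}(b) gives $w_i(x+\eta)\ge1$, as required. Now let $i\le N-2$, and assume \eqref{eq:claim} at stage $i+1$.

\emph{Step 1: a Lipschitz majorant.} Write $u=\gamma_{i+1}$, $\mu=\Normal(x,1)$, $\nu=\Normal(x+\eta,1)$ and $w=w_i(x+\eta)$. Put $\tau'=\tau-\frac2r|\eta-\eta_0|-(N-2-i)\zeta$, and define
\[
 G(y)=\bigl(\tau'-f_{i+1}(x+u(y))\bigr)_+,\qquad
 H(y)=\inf_{u'\in\mathbb R}\Bigl\{w_{i+1}(x+\eta+u')+\frac2r|u'-u(y)|\Bigr\}.
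\]
Thus $G\le1$, and $H(y)$ is a finite, nonnegative, $(2/r)$-Lipschitz function of $u(y)$. The induction hypothesis at the point $x+u(y)$, with offset $\eta+u'-u(y)$, shows that $G\le H$. Choosing $u'=u(y)$ and using $W_i(x+\eta)=\int W_{i+1}(x+\eta+u)\,d\nu$ shows that
\begin{equation}\label{eq:Hp}
 \int\phi(H)^p\,d\nu\le\phi(w)^p .
\end{equation}

Let $A=\{y:|y-x-\eta/2|\le t\}$. By symmetry $\mu(A)=\nu(A)$, and $\mu(A^c)\le2Q(t/2)\le\zeta$. On $A$ the likelihood ratio $\ell=d\nu/d\mu$ lies in $[e^{-3rt},e^{3rt}]$. Partition $A$ into
\[
\begin{gathered}
 A_0=\{y\in A:|u(y)|\le r/2,\ f_{i+1}(x+u(y))\le\tau\},\\
 A_1=\{y\in A:|u(y)|>r/2\},\qquad A_2=A\setminus(A_0\cup A_1).
\end{gathered}
\]
Since $G$ vanishes on $A_2$,
\begin{equation}\label{eq:GH}
 \tau'-\int f_{i+1}(x+u)\,d\mu\le\int G\,d\mu\le\zeta+\int_{A_0\cup A_1}H\,d\mu .
\end{equation}

\emph{Step 2: the actions on $A_0$ can be treated as one action.} If $\mu(A_0)=0$, omit all terms involving $A_0$ below. For $y,y'\in A_0$ we have $|u(y)-u(y')|\le r$, so isolation and \eqref{eq:fW} force $|u(y)-u(y')|\le\rho$. Lemma~\ref{lem:two}(a) then gives
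\[
 |H(y)-H(y')|\le\frac4r\bigl|m_{i+1}(x+u(y))-m_{i+1}(x+u(y'))\bigr| .
\]
Let $\bar H$ and $\bar\ell$ be the $\mu$-averages of $H$ and $\ell$ on $A_0$. Squaring the last inequality and integrating over $A_0\times A_0$ yields $\int_{A_0}(H-\bar H)^2d\mu\le(4v_i(x)/r)^2$. Consequently
\[
 \int_{A_0}H\,d\mu-\frac1{\bar\ell}\int_{A_0}H\,d\nu
 =\int_{A_0}(H-\bar H)\Bigl(1-\frac{\ell}{\bar\ell}\Bigr)d\mu
 \le\frac{4v_i(x)}r\,(e^{6rt}-1)\le L^2v_i(x),
\]
where we used $e^{6rt}-1\le6rte^{6rt}$ and $24te^{6rt}\le L^2$. Define $\hat\ell=\bar\ell$ on $A_0$ and $\hat\ell=\ell$ on $A_1$. We have shown that
\begin{equation}\label{eq:Hhat}
 \int_{A_0\cup A_1}H\,d\mu\le L^2v_i(x)+\hat H,\qquad
 \hat H:=\int_{A_0\cup A_1}H\,\hat\ell^{-1}d\nu .
\end{equation}

\emph{Step 3: the effort pays for the change of measure.} The measure $\hat\ell^{-1}d\nu$ on $A_0\cup A_1$ has mass $\mu(A_0\cup A_1)\le1$. Put $\alpha=1/(p-1)\le1$. Jensen's inequality with $\phi(0)=0$, followed by H\"older's inequality and \eqref{eq:Hp}, gives
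\begin{equation}\label{eq:holder}
 \phi(\hat H)\le\int_{A_0\cup A_1}\phi(H)\,\hat\ell^{-1}d\nu\le\phi(w)\,I^{(p-1)/p},
 \qquad I:=\int_{A_0\cup A_1}\hat\ell^{-\alpha}d\mu .
\end{equation}
To bound $I$, use
\[
 y^{-\alpha}\le1+\alpha(y^{-1}-1)=1+\alpha(1-y)+\alpha(y-1)^2/y\qquad(y>0).
\]
With $\lambda=e^{3rt}-1$, both $|\ell-1|$ and $|1-1/\ell|$ are at most $\lambda$ on $A$, and the same holds for $\bar\ell$. Since $\mu(A)=\nu(A)$,
\begin{align*}
 \int_{A_0\cup A_1}(1-\hat\ell)\,d\mu&=\nu(A_2)-\mu(A_2)\le\lambda\mu(A_2),\\
 \int_{A_0}\frac{(\hat\ell-1)^2}{\hat\ell}\,d\mu&\le\lambda|\nu(A_0)-\mu(A_0)|\le\lambda^2\mu(A_1\cup A_2),\\
 \int_{A_1}\frac{(\hat\ell-1)^2}{\hat\ell}\,d\mu&\le\lambda^2\mu(A_1).
\end{align*}
Moreover $\lambda+\lambda^2\le e^{6rt}\le p-1$, and so
\[
 I\le1-\mu(A_2)+\alpha(\lambda+\lambda^2)\mu(A_2)+2\alpha\lambda^2\mu(A_1)\le1+2\alpha\lambda^2\mu(A_1).
\]
Let $\mathcal E=\int u^2d\mu$. We have $\mu(A_1)\le4\mathcal E/r^2$ and $\lambda^2\le9r^2t^2e^{6rt}$. Hence \eqref{eq:cond} gives
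\[
 I^{(p-1)/p}\le\exp\bigl(72\,t^2e^{6rt}\mathcal E/p\bigr)\le e^{\beta\mathcal E/M}.
\]
By \eqref{eq:holder}, $\hat H\le w+\mathcal E/M$. Combining this with \eqref{eq:GH}, \eqref{eq:Hhat} and \eqref{eq:f} gives $w\ge\tau'-\zeta-f_i(x)$, which is \eqref{eq:claim}.
\end{IEEEproof}

\begin{proposition}[Isolation]\label{prop:iso}
The policy is $(\frac12,r)$-isolating for $r=r_1$ and for every $r>0$ satisfying \eqref{eq:cond}.
\end{proposition}

\begin{IEEEproof}
Start from \eqref{eq:r1} and apply Lemma~\ref{lem:double} as long as the radius is below $r$. Condition \eqref{eq:cond} holds at each such radius. It also implies $r\le\sqrt L$, while $r_1\ge k\sqrt L$. At most $2L$ doublings are therefore needed, and the level $\tau$ falls by at most $2/L\le\frac12$.
\end{IEEEproof}

\subsection{The cost of merging nearby states}

Two trajectories that start at a distance of order $d$ must either merge or separate before the terminal stage. Isolation forces them to do so in steps of size at least $r$.

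\begin{proposition}[Merging]\label{prop:merge}
If $J(\gamma)\le k^2M/100$ and the policy is $(\frac12,r)$-isolating, then
\[
 J(\gamma)\ge c\,k^2d\min\{d,r\},
\]
where $c>0$ depends only on $\eps$.
\end{proposition}

\begin{IEEEproof}
Write $J=J(\gamma)$. The martingale $m_i(X_i)$ has orthogonal increments, so
\begin{equation}\label{eq:vsum}
 \E\sum_{i=1}^{N-2}v_i(X_i)\le\sqrt{NJ}\le k^{\eps/2}d .
\end{equation}
Thus $\E f_1(X_1)\le0.01+o(1)$. Both $f_i(X_i)$ and $W_i(X_i)$ are nonnegative supermartingales, and the maximal inequality gives
\begin{equation}\label{eq:max}
 \Pr\bigl(\max_if_i(X_i)>\tfrac12\bigr)\le0.02+o(1),\qquad
 \Pr\bigl(\max_iW_i(X_i)\ge\theta\bigr)\le Lk^{\eps/4}.
\end{equation}

Let $a=\eps d/100$. Run a second copy of the system, marked by primes, with independent noises. Choose $(X_0,X_0')$ jointly Gaussian with the prescribed marginals and $\Var(X_0-X_0')=a^2$, which is possible because $a\le2\sigma$. Put
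\[
 D_i=|X_i'-X_i|,\qquad \eta_i=U_{i+1}'-U_{i+1},\qquad
 \hat X_{i+1}=X_i+U_{i+1}'=X_{i+1}+\eta_i .
\]
Thus $\hat X_{i+1}$ is where the first copy would go if it received the observation of the second. Let $S$ be the first $i\in\{1,\ldots,N-1\}$ with $D_i\notin(a/2,3a)$, and set $S=\infty$ if there is none. For $1\le i\le N-2$, let $\mathcal G_i$ be the event that $i<S$ and $f_j(X_j)\le\frac12$ for all $1\le j\le i$.

Condition on both trajectories through stage $i$, on the event $\mathcal G_i$. Since $D_i\le3a$, the likelihood ratio of $\Normal(X_i',1)$ to $\Normal(X_i,1)$ has second moment $e^{D_i^2}\le k^{-\eps/4}$ under the latter law. Evaluated at $Y_{i+1}'$, this ratio exceeds $k^{-\eps/8}$ only if $|V_i'|>3\sqrt L$, which has probability at most $k^4$. The events $\mathcal G_i\cap\{W_{i+1}(X_{i+1})\ge\theta\}$ are disjoint by \eqref{eq:fW}. Hence \eqref{eq:max} yields
\begin{equation}\label{eq:hybrid}
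 \sum_{i=1}^{N-2}\Pr\bigl(\mathcal G_i,\ W_{i+1}(\hat X_{i+1})\ge\theta\bigr)\le k^{-\eps/8}Lk^{\eps/4}+Nk^4=o(1).
\end{equation}
Next let
\[
 \Sigma=\sum_{i=1}^{N-2}\mathbf 1_{\mathcal G_i}\bigl|m_{i+1}(\hat X_{i+1})-m_{i+1}(X_{i+1})\bigr| .
\]
Insert $m_i(X_i)$ in each term and apply Cauchy--Schwarz with the second-moment bound above. By \eqref{eq:vsum},
\begin{equation}\label{eq:Sigma}
 \E\Sigma\le2k^{-\eps/8}\,\E\sum_{i=1}^{N-2}v_i(X_i)\le2k^{3\eps/8}d=a\cdot o(1).
\end{equation}

We have $\Pr(a\le D_0\le2a)=2(Q(1)-Q(2))>0.27$. By \eqref{eq:max}--\eqref{eq:Sigma}, the following therefore hold simultaneously with probability at least $1/5$:
\begin{itemize}
\item $a\le D_0\le2a$ and $\Sigma\le a/8$;
\item $f_i(X_i)\le\frac12$ and $f_i(X_i')\le\frac12$ for all $1\le i\le N-1$;
\item $W_{i+1}(\hat X_{i+1})<\theta$ whenever $\mathcal G_i$ occurs.
\end{itemize}

Work on this event. Lemma~\ref{lem:two}(b) at stage $N-1$ and \eqref{eq:fW} exclude $\rho\le D_{N-1}\le3a$. If $D_{N-1}\le\rho$, part (a) gives $D_{N-1}\le4k\sqrt M\le a/2$. Hence $S\le N-1$.

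For $1\le i<S$, isolation at $X_{i+1}$ shows that either $|\eta_i|>r$ or $|\eta_i|\le\rho$. In the first case $|\eta_i|\le\eta_i^2/r$. By Lemma~\ref{lem:two}(a), the moduli $|\eta_i|$ in the second case sum to at most $2\Sigma$. Therefore
\[
 \frac a2\le|D_S-D_0|\le\sum_{i=0}^{S-1}|\eta_i|\le|\eta_0|+\frac a4+\frac1r\sum_{i=1}^{N-2}\eta_i^2 .
\]
It follows that $\sum_{i=0}^{N-2}\eta_i^2\ge\min\{a^2/64,ar/8\}$ with probability at least $1/5$. The expectation of this sum is at most $4J/k^2$, which proves the claim.
\end{IEEEproof}

\section{The Unrestricted Value}
\label{sec:value}

It remains to choose the effort level $M$. Recall $\Psi$ from \eqref{eq:params}.

\begin{theorem}[Order of the team value]\label{thm:main}
There is a universal constant $C$, and for each $\eps\in(0,1)$ a constant $c_\eps>0$, with the following property. Let Assumption~\ref{ass:prim} hold and let $N\le k^{-2+\eps}$. If
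\begin{equation}\label{eq:noncorner}
 \min\{\log N,\ \sigma^2\}\le L^{1-\eps},
\end{equation}
then
\begin{equation}\label{eq:main}
 c_\eps\,k^2\Psi\le J^*\le C\,k^2\Psi .
\end{equation}
Whether or not \eqref{eq:noncorner} holds,
\begin{equation}\label{eq:main2}
 \frac{c_\eps\,k^2\Psi}{\log L}\le J^*\le C\,k^2\Psi .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, first let $k\le k_0(\eps)$ be sufficiently small. Every policy either costs more than $k^2M/100$ or is covered by Propositions~\ref{prop:iso} and~\ref{prop:merge}. Hence, with $c>0$ depending only on $\eps$,
\begin{equation}\label{eq:master}
 J^*\ge c\,k^2\min\{M,\ dr\}
\end{equation}
whenever $0<M\le d^2$ and either $r=r_1$ or $r$ satisfies \eqref{eq:cond}.

If $\delta_1\ge\delta_2$, take $M=\Psi$ and $r=r_1=\sqrt{\eps/2}\,\delta_1$. This proves both bounds. Otherwise $\delta\le2\delta_2=10(\log L)/t$, and so
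\begin{equation}\label{eq:tPsi}
 144\,t^2\Psi\le1440\,dt\log L .
\end{equation}
Under \eqref{eq:noncorner} we have $dt\le9L^{1-\eps/2}$. Take $M=\Psi$ and $r=\eps\delta_2/120$. Then $e^{6rt}=L^{\eps/4}$, so \eqref{eq:tPsi} implies \eqref{eq:cond} for large $L$, and \eqref{eq:master} gives \eqref{eq:main}.

In general $dt\le9L$. Take $r=1/t$ and $M=\eps e^{-6}\Psi/(13000\log L)$. Again \eqref{eq:tPsi} implies \eqref{eq:cond}. Since $dr\ge\Psi/(10\log L)$, this gives \eqref{eq:main2}.

Finally, let $k_0<k\le1/3$. Then $N\le k_0^{-2+\eps}$ is bounded, and $\Psi\asymp\min\{\sigma^2,1\}$ at both $k$ and $k_0$, with constants depending on $\eps$. Since $J^*$ is nondecreasing in $k$, both lower bounds follow from \eqref{eq:main2} at $k_0$.
\end{IEEEproof}

\subsection{Comparison with linear signaling}

The length $\delta$ also determines when linear signaling is adequate.

\begin{proposition}\label{prop:linear}
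Fix $\eps\in(0,1)$ and consider a sequence of instances with $k\to0$ and $N\le k^{-2+\eps}$. If $\sigma/\delta\to\infty$, then $J_L^*/J^*\to\infty$. If $\sigma/\delta$ is bounded and \eqref{eq:noncorner} holds, then $J_L^*/J^*$ is bounded.
\end{proposition}

\begin{IEEEproof}
Let $\gamma_i(y)=-a_iy$ for $i<N$. As in \cite{ZB26}, the nonterminal states are centered Gaussian with variances
\begin{equation}\label{eq:var}
 P_1=(1-a_1)^2\sigma^2,\qquad P_i=(1-a_i)^2P_{i-1}+a_i^2\ge\frac{P_{i-1}}{1+P_{i-1}} .
\end{equation}
The least terminal error is $P_{N-1}/(1+P_{N-1})\ge P_1/(1+NP_1)$. Either $|a_1|\ge\frac12$ or $P_1\ge\sigma^2/4$, and hence
\begin{equation}\label{eq:JL}
 \tfrac18\min\{k^2\sigma^2,\ 1/N\}\le J_L^*\le k^2\sigma^2 .
\end{equation}
Since $\Psi\le\min\{\sigma\delta,L\}$, Theorem~\ref{thm:upper} gives $J_L^*/J^*\ge\min\{\sigma/\delta,\ k^{-\eps}/L\}/(8C)$. If $\sigma/\delta$ is bounded, then $\Psi\asymp\sigma^2$ by \eqref{eq:deltarange}, and \eqref{eq:main} gives the second claim.
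\end{IEEEproof}

For two stages and $\sigma\le\frac12$, a linear policy is exactly optimal for every $k$ \cite{LL26}. No such threshold holds uniformly in the horizon. Indeed, $\delta\to0$ when $k\to0$ and $\log N/(\log L)^2\to\infty$. Along such a sequence with $N\le k^{-2+\eps}$, linear signaling loses an unbounded factor at every fixed $\sigma>0$.

\subsection{The matching locus}

On the locus $k\sigma=1$ considered in \cite{Wit68,ZB26}, we have $d=\sqrt L$ and
\[
 \Psi\asymp\frac{L}{\sqrt N}+\frac{\sqrt L\,\log L}{\sqrt{\log(NL)}} .
\]
By \eqref{eq:deltarange} and \eqref{eq:main2}, $J^*/k^2$ is bounded away from zero for all $N\le k^{-2+\eps}$. The next result shows that this fails once $N\ge k^{-2-\eps}$, so the exponent $2$ in Theorem~\ref{thm:main} cannot be raised.

\begin{proposition}\label{prop:long}
Let Assumption~\ref{ass:prim} hold, with $k\sigma=1$ and $N\ge k^{-2}$. Then, as $N\to\infty$ and uniformly in $k$,
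\[
 N^{-1-o(1)}\le J^*\le J_L^*=O\bigl((\log N)^2/N\bigr).
\]
\end{proposition}

\begin{IEEEproof}
Take $a_1=0$ and $a_i=a:=2(\log N)/N$ for $2\le i<N$. By \eqref{eq:var}, $P_i\le\sigma^2(1-a)^{2(i-1)}+a$. The weighted effort is at most $k^2a^2(\sigma^2/a+2N)\le a+2a^2N$. Since $\sigma^2\le N$, the terminal error is at most $Ne^{-2a(N-2)}+a$. This gives the upper bound.

For the lower bound, fix $\eps$ and reduce $k$ to $N^{-1/(2-\eps)}$, keeping $\sigma\ge1$ unchanged. This does not increase $J^*$, and \eqref{eq:main2} with \eqref{eq:deltarange} gives $J^*\ge c_\eps'N^{-2/(2-\eps)}/\sqrt{\log N}$ for some $c_\eps'>0$. The claim follows because $\eps$ is arbitrary.
\end{IEEEproof}

\begin{table}[ht]
\centering
\caption{The team value on the locus $k\sigma=1$ as $k\to0$. Constants may depend on $\eps$.}
\label{tab:locus}
\begin{tabular}{@{}ll@{}}
\toprule
Horizon & Order of $J^*$\\
\midrule
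$2\le N\le L/\log L$ & $k^2L/\sqrt N$\\[2pt]
$L/\log L\le N\le L^{1/\eps}$ & $k^2\sqrt{L\log L}$\\[2pt]
$L^{1/\eps}\le N\le\exp(L^{1-\eps})$ & $k^2\sqrt{L/\log N}\,\log L$\\[2pt]
$\exp(L^{1-\eps})\le N\le k^{-2+\eps}$ & between $k^2\sqrt{L/\log N}$ and $k^2\sqrt{L/\log N}\,\log L$\\[2pt]
$N\ge k^{-2}$ & $N^{-1+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:locus} collects the regimes. In its first four rows $J_L^*\ge1/(8N)$ by \eqref{eq:JL}, so linear signaling is worse than optimal by at least a power of $1/k$.

On the other side, Proposition~\ref{prop:shared} and the case $N=2$ of \eqref{eq:main} give $J^{\mathrm{sh}}\asymp k^2L/N$ on this locus. Forgetting earlier observations therefore multiplies the cost by a factor of order $\sqrt N$ when $N\le L/\log L$. The factor becomes $N^{1+o(1)}$ when $\log N/\log L\to\infty$ and $N\le k^{-2+\eps}$.

\section{Conclusions}
\label{sec:concl}

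For identical stages, cheap control and $N\le k^{-2+\eps}$, two lengths govern the multistage value. One is the distance $d$ through which the state must be moved, and the other is the smallest step $\delta$ whose errors can be repaired economically. Under \eqref{eq:noncorner}, the best of three explicit policies is within a constant factor of optimal: immediate cancellation, two-stage quantization, and the policy of Definition~\ref{def:policy}. On the matching locus, the first $L/\log L$ controllers reduce the cost at the rate $N^{-1/2}$. All further ones, up to $k^{-2+\eps}$, together gain at most a factor of order $\sqrt{L\log L}$.

When both $\log N$ and $\sigma^2$ exceed $L^{1-\eps}$, the bounds differ by a factor of order $\log\log(1/k)$, and we have not determined the exact order there. The constants are also large, so the results do not decide whether linear signaling is optimal at the three-stage numerical instance of \cite{ZB26}. The leading constant in the $N^{-1/2}$ law and the effect of intermediate state penalties remain open.

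\end{document}
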